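# Sharp Worst-case Exponents for the Structural Relaxation in Gain-scheduling Control of Continuous-time Polytopic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structural relaxation is the main tool in a recent LMI condition for adaptive gain scheduling of polytopic systems with $r$ vertices. We determine the order of its worst-case conservatism on the gain-scheduling block of that condition. The plants considered have arbitrary dimension, a nominal design with unit decay margin, and input-matrix uncertainty that perturbs the closed loop by at most $\varepsilon$. The classical termwise test handles all of them for $\varepsilon<1$, which is optimal. With the best structural matrix, the structural relaxation handles all of them only up to $\varepsilon=\Theta(r^{-1/8})$ if the gains are free, and up to $\Theta(r^{-1/4})$ if the gains are given. For outer factors of any fixed degree $d$, the exponents are $1/(4d+4)$ and $1/(4d)$. We also give a four-vertex plant on which the termwise test allows an unlimited uncertainty level, while every fixed degree allows only a finite one.

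**Keywords:** Adaptive control; Gain scheduling; Polytopic systems; Linear matrix inequality (LMI); Conservatism.

## 1 Introduction

Gain-scheduled design for polytopic models leads to matrix inequalities that are quadratic in a point of the simplex. They must be replaced by finitely many LMIs, and this replacement is usually judged on a few benchmark plants.

One approach examines the coefficients of the double sum. It includes the termwise test of Wang, Tanaka and Griffin (1996) and the Pólya relaxations of Sala and Ariño (2007). For scalar sums, the relative error of Pólya relaxations is bounded independently of the number of vertices (de Klerk, Laurent and Parrilo, 2006). A second approach, the structural relaxation, pulls the parameters out as outer factors and adds a slack multiplier.

Campos, Nguyen and Palhares (2021) proposed scheduling the gains with an adaptive estimate of the unknown parameter. Recently, Oliveira, Campos and Mozelli (2025) rebuilt that design around a structural relaxation from the Takagi–Sugeno literature. They report that the admissible level of a benchmark parameter rises from $30.32$ to $775$. They do not estimate how much conservatism remains.

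Structural certificates turn out to be matrix sum-of-squares certificates of Putinar type, as studied by Scherer and Hol (2006). The closest published result we know is qualitative: Laurent and Vargas (2022) showed that $\alpha_1\alpha_2$ has no such certificate on the triangle. On the hypercube, Baldi and Slot (2024) and Taveira Blomenhofer et al. (2026) bound the degree needed as the positivity margin tends to zero. A design problem is harder to obstruct than a single polynomial, because the designer chooses the sum through the gains and Lyapunov variables.

In this work, we find the exact power of $r$ lost by the structural relaxation at each fixed degree, on a class of plants with input-matrix uncertainty. We treat both verification of given gains and synthesis. Freedom to choose the gains is worth exactly one degree in the exponent. For the relaxation of Oliveira et al. (2025), the guaranteed synthesis radius can be enlarged by a factor of order $r^{1/8}$, and by no more.

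**Notation.** $\mathcal I_r=\{1,\dots,r\}$, $\Omega_r$ is the unit simplex, $e_i$ is a coordinate vector, $\mathbb 1$ is the vector of ones, and $He(X)=X+X^T$. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. For matrices $M_i$ we write $M(\alpha)=\sum_i\alpha_iM_i$. Polynomials in $\alpha$ are regarded as functions on the hyperplane $\mathbb 1^T\alpha=1$, so they can be homogenized to any higher degree.

## 2 Problem Statement

Consider the plant and control law

$$\dot x=A(\alpha)x+B(\alpha)u,\qquad u=K(\hat\alpha)x,\qquad \alpha,\hat\alpha\in\Omega_r .$$

Oliveira et al. (2025) take $K_j=X_jN^{-1}$. The gain-scheduling block of their condition is $\hat Q(\alpha)=\sum_{i,j}\alpha_i\alpha_j\hat Q_{ij}$, where

$$\hat Q_{ij}=\begin{bmatrix}He(A_iN+B_iX_j)&\star\\ P_i-N^T+\mu(A_iN+B_iX_j)&-\mu He(N)\end{bmatrix},\qquad P_i>0,\ \mu>0. \tag{1}$$

Let $Q(\alpha)$ be a symmetric $n\times n$ matrix polynomial of degree at most two. For $d\ge1$, put $\xi(\alpha)=\alpha^{\otimes d}\otimes I_n$. We call $Q$ **$d$-certified** if there are constant matrices $\Theta=\Theta^T$, $\Lambda_i$ and $\mathcal N$ such that

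$$\xi^T\Theta\xi=Q,\qquad \Lambda(\alpha)\xi(\alpha)=0,\qquad \Theta+He(\mathcal N\Lambda_i)<0\quad\forall i\in\mathcal I_r. \tag{2}$$

The case $d=1$ is the structural relaxation of Oliveira et al. (2025). The leading principal block of the LMIs in their Corollary requires $\hat Q$ to be $1$-certified, whatever polytope is used for the mismatch $\hat\alpha-\alpha$. The **termwise test** instead requires $\hat Q_{ij}+\hat Q_{ji}<0$ for all $i,j$.

Let $\mathcal U_r(\varepsilon)$ be the class of $r$-vertex plants, of any state and input dimensions, equipped with a nominal input matrix $B_0$ and gains $K_j$ such that

$$He(A_i+B_0K_i)\le-2I,\qquad \|(B_i-B_0)K_j\|\le\varepsilon\qquad\forall i,j\in\mathcal I_r. \tag{3}$$

A plant passes **synthesis** of order $d$ if $\hat Q$ is $d$-certified for some $N,X_j,P_i,\mu$. It passes **verification** if this is possible with $X_j=K_jN$.

**Problem 1.** Determine the suprema $\rho^s_d(r)$ and $\rho^v_d(r)$ of the values $\varepsilon$ for which every member of $\mathcal U_r(\varepsilon)$ passes synthesis and verification of order $d$, respectively.

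The reference value for both radii is one. If $\varepsilon<1$, then (3) gives $He(A_i+B_iK_j+A_j+B_jK_i)<0$. By a Schur complement, the termwise test then holds with $N=P_i=I$, $X_j=K_j$ and small $\mu$. On the other hand, $\mathcal U_r(1)$ contains the unstabilizable scalar plant $A_i=B_i=0$, with $B_0=1$ and $K_j=-1$.

## 3 Limits of the LMI Design Condition

We first describe everything that (2) can certify. Let $\mathcal C_d$ be the cone of finite sums of terms $\alpha_iU(\alpha)^TU(\alpha)$, where $U$ is a polynomial matrix of degree at most $d$. Its interior is taken among symmetric matrix polynomials of degree at most $2d+1$.

**Lemma 1.** *$Q$ is $d$-certified if and only if $-Q\in\operatorname{int}\mathcal C_d$. In that case, any $\Theta$ representing $Q$ can be used, with any $\Lambda$ whose rows span the linear row vectors annihilating $\xi$.*

*Proof.* On tuples of symmetric matrices, the linear map $(W_1,\dots,W_r)\mapsto\sum_i\alpha_i\xi^TW_i\xi$ is surjective. It maps the positive semidefinite tuples onto $\mathcal C_d$, and hence the positive definite tuples onto $\operatorname{int}\mathcal C_d$. If (2) holds, take $W_i=-\Theta-He(\mathcal N\Lambda_i)$.

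Conversely, let $-Q=\sum_i\alpha_i\xi^TW_i\xi$ with $W_i>0$. Then $Z(\alpha)=\sum_i\alpha_i(\Theta+W_i)$ satisfies $\xi^TZ\xi=0$. View $Z$ as an array of $n\times n$ blocks with $2d+1$ indices: $i$, the $d$ row indices, and the $d$ column indices. This array is orthogonal to all fully symmetric arrays.

The transpositions of $i$ with another index generate the symmetric group. Therefore $Z$ is a sum of arrays, each antisymmetric under one of these transpositions. Grouping column and row transpositions gives $Z=Z'+Z''$ with $Z'\xi=0$ and $\xi^TZ''=0$. Hence $Z'+Z''^T=-2\mathcal N\Lambda(\alpha)$ for some $\mathcal N$. Since $Z$ is symmetric, $Z=-He(\mathcal N\Lambda(\alpha))$. Evaluation at the vertices gives (2). ∎

For $d=1$, the block rows $(\alpha_je_i-\alpha_ie_j)^T\otimes I_n$, $i<j$, form such a $\Lambda$.

We next pass to the dual cone. Identify $Q$ with the form $y^TQy$, and call $U(\alpha)y$ a vector of degree $\deg U$. Let $E\neq0$ be a linear functional that is nonnegative on $\mathcal C_d$. On vectors of degree at most $d$, each bilinear form $E[\alpha_iv^Tw]$ is positive semidefinite. Put $\|w\|_E^2=E|w|^2$. If all $\|M_i\|\le1$, the Cauchy–Schwarz inequality gives

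$$|E[v^TM(\alpha)w]|\le\sum_i\big(E[\alpha_i|v|^2]\,E[\alpha_i|w|^2]\big)^{1/2}\le\|v\|_E\|w\|_E. \tag{4}$$

Taking $v=M(\alpha)w$ yields

$$\|M(\alpha)w\|_E\le\|w\|_E\qquad\text{if }\deg w\le d-1. \tag{5}$$

With $M_i=e_i\otimes I$, repeated use of (5) gives $E|y|^2\ge E|\xi y|^2$. The right side is positive because $\xi^T\xi\in\operatorname{int}\mathcal C_d$. Thus $I\in\operatorname{int}\mathcal C_d$, and the set $\mathcal E_d$ of these functionals, normalized by $E|y|^2=1$, is compact. By Lemma 1 and separation,

$$Q\text{ is }d\text{-certified}\iff E[y^TQy]<0\quad\forall E\in\mathcal E_d. \tag{6}$$

The following lemma limits how far such a functional can overestimate a double sum.

**Lemma 2.** *Let $E\in\mathcal E_d$, $\|F_{ij}\|\le1$, $L_j=\sum_i\alpha_iF_{ij}$ and $T=\sum_jE[\alpha_jy^TL_jy]$.*

*(a) $|T|\le r^{1/(4d)}$.*

*(b) If there are constant matrices $D_j$ with $\|L_jy-D_jy\|_E=0$ for all $j$, then $|T|\le r^{1/(4d+4)}$.*

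*Proof.* In case (a), put $s=d$ and $w_{j,1}=L_jy$. In case (b), put $s=d+1$ and $w_{j,1}=D_jy$. In both cases, Cauchy–Schwarz gives

$$E[\alpha_iv^T(L_jy-w_{j,1})]=0\qquad\text{for all }i,j\text{ and }\deg v\le d. \tag{7}$$

Let $w_{j,0}=y$. For $1\le l<s$, let $w_{j,l+1}=L_j^Tw_{j,l}$ if $l$ is odd, and $w_{j,l+1}=L_jw_{j,l}$ if $l$ is even. Then $\deg w_{j,l}\le d-s+l$ for $l\ge1$. Define

$$m_l=\sum_jE[\alpha_j|w_{j,l}|^2],\qquad m_0=1.$$

For $1\le l<s$ we have $m_l=\sum_jE[\alpha_jw_{j,l+1}^Tw_{j,l-1}]$. This is a polynomial identity for $l\ge2$, and it follows from (7) for $l=1$. Hence $m_l^2\le m_{l-1}m_{l+1}$, so $m_1^s\le m_s$. Also, (7) gives $|T|\le m_1^{1/2}$. It suffices to prove $m_s\le\sqrt r$.

Write $w_{j,s}=L_j^*w_{j,s-1}$, where $L_j^*$ is $L_j$ or $L_j^T$. By (4),

$$m_s=\sum_jE\big[w_{j,s}^TL_j^*(\alpha_jw_{j,s-1})\big]\le\sum_j\|w_{j,s}\|_E\,\|\alpha_jw_{j,s-1}\|_E .$$

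By (5), $\|w_{j,s}\|_E\le\|w_{j,1}\|_E=\|L_jy\|_E\le1$.

We claim that $\|\alpha_jw_{j,s-1}\|_E\le\|\alpha_jy\|_E$. This is trivial for $s=1$. For $s\ge2$, (5) bounds the left side by $\|\alpha_jw_{j,1}\|_E$, and (7) and (4) give

$$\|\alpha_jw_{j,1}\|_E^2=E[(\alpha_jw_{j,1})^TL_j(\alpha_jy)]\le\|\alpha_jw_{j,1}\|_E\|\alpha_jy\|_E,$$

which proves the claim. Finally, $\sum_j\|\alpha_jy\|_E^2=\|\alpha\otimes y\|_E^2\le1$ by (5). Therefore $m_s\le\sqrt r$. ∎

To show that the exponents are attained, let $q\equiv1\pmod4$ be a prime power and $\chi$ the quadratic character of $\mathbb F_q$. The Paley matrix $S_{ij}=\chi(i-j)$ is symmetric and translation invariant. It has zero diagonal, off-diagonal entries $\pm1$, and satisfies

$$S\mathbb 1=0,\qquad S^2=qI-\mathbb 1\mathbb 1^T.$$

In particular, $\|S\|=\sqrt q$ and $\operatorname{tr}S^l\ge0$ for all $l\ge1$.

Moments built from subgraph products and controlled by spectral estimates are familiar from clique lower bounds (Meka, Potechin and Wigderson, 2015; for Paley graphs, Kunisky and Yu, 2023). We use that idea, summing only over forests so that each edge can carry a large weight.

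**Lemma 3.** *If the scalar polynomial $t-\alpha^TS\alpha$ belongs to $\mathcal C_d$, then*

$$t\ge\lambda_d(q):=\frac{q^{1/(4d)}}{40(d+1)}.$$

*Proof.* Put $\tau=q^{1/(4d)}/(16(d+1))$, so that $\lambda_d(q)=0.4\tau$. Evaluation at $(e_0+e_1)/2$ gives $t\ge1/2$, so we may assume $\tau\ge1$.

Write a homogeneous polynomial of degree $m$ as $p=\sum_{z\in\mathbb F_q^m}p[z]\alpha_{z_1}\cdots\alpha_{z_m}$, with $p[z]$ symmetric. Let $\operatorname{av}$ denote the uniform average over $z$, and put $\|p\|_2^2=\operatorname{av}p[z]^2$.

*Step 1: a signed functional.* For $z=(z_0,\dots,z_{2d})$, define

$$g(z)=\sum_{\mathcal F}\ \prod_{\{a,b\}\in\mathcal F}\tau S_{z_az_b},\qquad \mathcal L(p)=\operatorname{av}\big(g(z)p[z]\big).$$

Here $\mathcal F$ ranges over all forests on $\{0,\dots,2d\}$, including the one without edges, and $p$ has degree $2d+1$. Since $g$ is symmetric, nonsymmetric coefficient arrays for $p$ give the same value.

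Every forest with an edge has a leaf, and $S\mathbb 1=0$. Thus $\mathcal L(1)=1$.

In $\mathcal L(\alpha^TS\alpha)=\operatorname{av}(gS_{z_0z_1})$, the edgeless forest contributes zero. So does every forest with a leaf outside $\{0,1\}$. Only paths from $0$ to $1$ remain. A path with $l$ edges contributes $\tau^lq^{-l-1}\operatorname{tr}S^{l+1}\ge0$. Keeping the path with one edge gives

$$\mathcal L(\alpha^TS\alpha)\ge\tau(1-1/q)\ge0.8\tau. \tag{8}$$

*Step 2: its failure of positivity is small.* For $f$ homogeneous of degree $d$,

$$q\mathcal L(\alpha_if^2)=\operatorname{av}\big(g(i,z',z'')f[z']f[z'']\big),$$

where $z'=(z_1,\dots,z_d)$ and $z''=(z_{d+1},\dots,z_{2d})$. The forests with no edge between these two groups are exactly the unions of a forest on $\{0,\dots,d\}$ and a forest on $\{0,d+1,\dots,2d\}$. Their total contribution is a square.

Any other forest has an edge $\{a,b\}$ between the groups. Fix all variables except $z_a,z_b$. The entries of $S$ on the other edges then form a product $\phi(z_a)\psi(z_b)$ with $|\phi|,|\psi|\le1$. Apply $\|S\|=\sqrt q$ to the average over $z_a,z_b$, and Cauchy–Schwarz to the remaining average. The contribution has modulus at most $\tau^{2d}q^{-1/2}\|f\|_2^2$.

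Joining a new vertex to the least vertex of each component maps forests injectively to trees on $2d+2$ vertices. By Cayley's formula, there are at most $(2d+2)^{2d}$ forests. Consequently,

$$q\mathcal L(\alpha_if^2)\ge-q^{-1/2}\big((2d+2)\tau\big)^{2d}\|f\|_2^2=-8^{-2d}\|f\|_2^2. \tag{9}$$

*Step 3: a probability measure repairs it.* Choose $z_0,\dots,z_d\in\mathbb F_q$ and a subset $J\subseteq\{1,\dots,d\}$ independently and uniformly. Let $\mathcal M$ be expectation at the random point

$$a_J=\frac{e_{z_0}+\sum_{j\in J}e_{z_j}}{|J|+1}\in\Omega_q.$$

The zero diagonal and zero row sums of $S$ give $\mathcal M(\alpha^TS\alpha)=0$. For every $z_0$, polarization gives

$$d!\,f[z_1,\dots,z_d]=\sum_J(-1)^{d-|J|}(|J|+1)^df(a_J).$$

Since $(d+1)^d/d!\le \mathrm e^d$, it follows that

$$f[z_1,\dots,z_d]^2\le(2\mathrm e)^{2d}\,2^{-d}\sum_Jf(a_J)^2.$$

On the event $z_0=i$, which has probability $1/q$, the $i$th coordinate of $a_J$ is at least $1/(d+1)$. Hence

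$$q\mathcal M(\alpha_if^2)\ge\frac{\|f\|_2^2}{(d+1)(2\mathrm e)^{2d}}\ge8^{-2d}\|f\|_2^2, \tag{10}$$

where we used $d+1\le2^d$ and $8\mathrm e^2<64$.

By (9) and (10), $\mathcal L+\mathcal M$ is nonnegative on $\mathcal C_d$. Applying it to $t-\alpha^TS\alpha$ and using (8) gives $2t\ge0.8\tau$. ∎

The last ingredient is a plant on which no choice of design variables avoids a prescribed quadratic form. For a symmetric $r\times r$ matrix $G$ and $k>0$, define $\Sigma(G,k)$ by

$$A_i=\begin{bmatrix}-1&0\\-Ge_i&0\end{bmatrix},\qquad B_i=\begin{bmatrix}-ke_i^T\\ I_r\end{bmatrix}.$$

It has $r+1$ states and $r$ inputs. With $B_0=[0\ \ I_r]^T$ and $K_j=[Ge_j\ \ -I_r]$,

$$A_i+B_0K_i=-I,\qquad \|(B_i-B_0)K_j\|=k\sqrt{1+G_{ij}^2}. \tag{11}$$

**Lemma 4.** *Suppose that $G$ has nonnegative diagonal and is invariant under a transitive group of permutations of $\mathcal I_r$. If $\Sigma(G,k)$ passes synthesis of order $d$, then $1+k\alpha^TG\alpha\in\mathcal C_{d+1}$.*

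*Proof.* The vector $\eta(\alpha)=[1\ \ k\alpha^T]^T$ satisfies

$$\eta^TB(\alpha)=0,\qquad \eta^TA(\alpha)=-(1+k\alpha^TG\alpha)[1\ \ 0].$$

Multiply $-\hat Q\in\mathcal C_d$ on the left by $[\eta^T\ \ 0]$ and on the right by its transpose. This gives

$$2(1+k\alpha^TG\alpha)\,\ell(\alpha)\in\mathcal C_{d+1},\qquad \ell(\alpha)=[1\ \ 0]N\eta(\alpha).$$

Since $\hat Q<0$ on $\Omega_r$ and $G_{ii}\ge0$, each $\ell(e_i)$ is positive. The group preserves both $\mathcal C_{d+1}$ and $\alpha^TG\alpha$. Averaging over it replaces the affine function $\ell$ by the positive constant $r^{-1}\sum_i\ell(e_i)$. ∎

We can now solve Problem 1, up to factors that depend only on $d$.

**Theorem 1.** *For all $d\ge1$ and $r\ge5$,*

$$r^{-1/(4d)}\le\rho^v_d(r)\le60(d+1)\,r^{-1/(4d)},$$

$$r^{-1/(4d+4)}\le\rho^s_d(r)\le70(d+2)\,r^{-1/(4d+4)}.$$

*Proof. Lower bounds.* Take a member of $\mathcal U_r(\varepsilon)$, with $\varepsilon>0$, and put

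$$Q_0=He\big(A(\alpha)+B(\alpha)K(\alpha)\big),\qquad F_{ij}=\varepsilon^{-1}K_j^T(B_i-B_0)^T.$$

By (3), every $E\in\mathcal E_d$ satisfies

$$E[y^TQ_0y]\le-2+2\varepsilon T, \tag{12}$$

with $T$ as in Lemma 2. Lemma 2(a) and (6) show that $Q_0$ is $d$-certified when $\varepsilon<r^{-1/(4d)}$.

For synthesis, let $\varepsilon<r^{-1/(4d+4)}$. We add the classical high-gain term (cf. Barmish, 1985), taking $X_j=K_j-\kappa B_j^T$. This replaces $Q_0$ by

$$Q_\kappa=Q_0-2\kappa B(\alpha)B(\alpha)^T.$$

Suppose that no $Q_\kappa$ with $\kappa>0$ is $d$-certified. By (6), there are $E_\kappa\in\mathcal E_d$ with

$$E_\kappa[y^TQ_0y]\ge2\kappa\,E_\kappa|B(\alpha)^Ty|^2\ge0.$$

By compactness, a limit point $E$ as $\kappa\to\infty$ satisfies $E[y^TQ_0y]\ge0$ and $\|B(\alpha)^Ty\|_E=0$. For $D_j=-\varepsilon^{-1}K_j^TB_0^T$ we have

$$L_jy-D_jy=\varepsilon^{-1}K_j^TB(\alpha)^Ty.$$

Lemma 2(b) therefore applies and makes (12) negative, a contradiction.

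In both cases we have found $X_j$ such that $He(R)$ is $d$-certified, where $R=A(\alpha)+B(\alpha)X(\alpha)$. Set $N=P_i=I$. Under congruence by $\operatorname{diag}(I,\mu^{-1/2}I)$, the matrix $-\hat Q$ becomes

$$\begin{bmatrix}-He(R)&-\sqrt\mu R^T\\-\sqrt\mu R&2I\end{bmatrix}.$$

Its limit as $\mu\to0$ lies in $\operatorname{int}\mathcal C_d$. Thus $\hat Q$ is $d$-certified for small $\mu$.

*Upper bounds.* Let $q$ be the largest power of $5$ not exceeding $r$, so that $q>r/5$. A $q$-vertex example extends to $r$ vertices by repeating a vertex, and any certificate restricts to the original face.

For verification, take the one-state plant with $A_i=-1$, $B_0=0$, $B_i=\varepsilon e_i^T$ and $K_j=Se_j$. It belongs to $\mathcal U_q(\varepsilon)$. If it passes, the leading entry of $-\hat Q$ gives $2N(1-\varepsilon\alpha^TS\alpha)\in\mathcal C_d$. Evaluation at a vertex gives $N>0$. By Lemma 3,

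$$\varepsilon\le1/\lambda_d(q)\le60(d+1)r^{-1/(4d)}.$$

For synthesis, take $\Sigma(-S,\varepsilon/\sqrt2)$, which belongs to $\mathcal U_q(\varepsilon)$ by (11). If it passes, Lemmas 4 and 3 give

$$\varepsilon\le\sqrt2/\lambda_{d+1}(q)\le70(d+2)r^{-1/(4d+4)}.\qquad∎$$

**Remark 1.** The lower bounds hold for every $r$. The constants in the upper bounds are not optimized, and these bounds fall below one only for very large $r$. Section 4 shows that the obstruction already occurs with three or four vertices.

**Remark 2.** We isolate $\hat Q$ partly because the full LMI in the Corollary of Oliveira et al. (2025), as printed, cannot hold strictly. Their matrices $\Psi_{ij}$ have a zero lower-right block. So, for a vertex $v$ of the mismatch polytope, the quadratic form of that LMI vanishes on $(0,\ v\otimes(0,z))$. Our upper bounds apply to any corrected condition that keeps (1) and (2). Our lower bounds concern the block $\hat Q$ only.

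The loss can be removed by the usual device of adding nonnegative coefficients (cf. Parrilo, 2000).

**Corollary 1.** *Introduce symmetric variables $Z_{ij}=Z_{ji}\ge0$, and require $\hat Q+\sum_{i,j}\alpha_i\alpha_jZ_{ij}$ to be $1$-certified. Both radii of this test equal one. It improves $\rho_1^s(r)$ by a factor $\Theta(r^{1/8})$ and $\rho_1^v(r)$ by a factor $\Theta(r^{1/4})$. No test that implies stabilizability has a larger radius.*

*Proof.* The test implies $\hat Q<0$ on $\Omega_r$. If the termwise test holds, choose $Z_{ij}=-\frac12(\hat Q_{ij}+\hat Q_{ji})-\delta I$ with small $\delta>0$. The augmented sum is then $-\delta I$, which is $1$-certified. The claims follow from the last paragraph of Section 2 and Theorem 1. ∎

**Remark 3.** For constant unknown $\alpha$, the termwise designs used in this paper can be implemented adaptively. Each has a constant $P>0$ with $He(P(A(a)+B(a)K(a)))\le-cI$ on $\Omega_r$ for some $c>0$. Start $\hat\alpha$ with positive entries, and use certainty equivalence with an entropic update (cf. Boffi and Slotine, 2021):

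$$\dot{\hat\alpha}_j=\hat\alpha_j\Big(h_j-\sum_l\hat\alpha_lh_l\Big),\qquad h_j=2x^TP\big(A_j+B_jK(\hat\alpha)\big)x.$$

Then $\hat\alpha$ stays in $\Omega_r$. The nonnegative function $V=x^TPx+\sum_j\alpha_j\ln(\alpha_j/\hat\alpha_j)$ satisfies $\dot V=\sum_l\hat\alpha_lh_l\le-c|x|^2$. Thus $x$ and $\dot x$ are bounded and $x$ is square integrable, so $x\to0$.

## 4 Comparative Example

Following the benchmark criterion of Oliveira et al. (2025), we compare the supremum $k^*$ of the values of $k$ for which a design is found. We use $\Sigma(G,k)$ with $G$ entrywise nonnegative.

**Termwise test.** For the gains in (11) and $b=(e_i+e_j)/2$,

$$R_{ij}:=\tfrac12(A_i+B_iK_j+A_j+B_jK_i)=\begin{bmatrix}-1-kG_{ij}&kb^T\\0&-I\end{bmatrix}.$$

With $P=\operatorname{diag}(1,k^2I)$, the bound $|b|\le1$ gives $He(PR_{ij})\le-P$. The termwise test therefore holds with $N=P_i=P^{-1}$, $X_j=K_jN$ and small $\mu$. Hence $k^*=\infty$, and Remark 3 supplies an adaptive controller for every $k$.

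**Many vertices.** Let $r=q$ and $G=\mathbb 1\mathbb 1^T-S$. If synthesis of order $d$ succeeds, Lemmas 4 and 3 give $1+1/k\ge\lambda_{d+1}(q)$. Conversely, (11) and Theorem 1 show that it succeeds when $\sqrt5\,k<q^{-1/(4d+4)}$. Whenever $\lambda_{d+1}(q)\ge2$, we obtain

$$5^{-1/2}\,q^{-1/(4d+4)}\le k^*\le80(d+2)\,q^{-1/(4d+4)}.$$

**Four vertices.** Let $r=4$ and $\alpha^TG\alpha=2\alpha_1\alpha_2+2\alpha_3\alpha_4$. Suppose that synthesis of some fixed order $d$ succeeds for arbitrarily large $k$. Lemma 4, restricted to $\alpha_4=0$, gives

$$\frac1{2k}+\alpha_1\alpha_2=\alpha_1\sigma_1+\alpha_2\sigma_2+\alpha_3\sigma_3,$$

where the $\sigma_i$ are sums of squares of degree at most $2d+2$. Integrating over $\Omega_3$ bounds their coefficients as $k\to\infty$. Passing to a limit gives such an identity for $\alpha_1\alpha_2$ itself.

This is impossible, as shown by Laurent and Vargas (2022, proof of Proposition 3.11). Indeed, $\sigma_2$ and $\sigma_3$ vanish on the edge $\alpha_1=0$, so they are divisible by $\alpha_1^2$. Likewise, $\sigma_1$ and $\sigma_3$ are divisible by $\alpha_2^2$. The right side then vanishes to order at least three at $\alpha_1=\alpha_2=0$, while the left side does not. Thus $k^*<\infty$ for every $d$.

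| Plant | Termwise $k^*$ | Structural $k^*$, fixed order $d$ |
|---|---|---|
| Four vertices, five states | $\infty$ | finite |
| $q$ vertices, $q+1$ states, $q\to\infty$ | $\infty$ | $\Theta(q^{-1/(4d+4)})$ |

**A check by hand.** For $d=1$ and $r=3$, define the symmetric array $E[\alpha_i\alpha_j\alpha_l]$ by its slices $i=1$ and $i=3$,

$$\begin{bmatrix}81&1&15\\1&1&-5\\15&-5&30\end{bmatrix},\qquad\begin{bmatrix}15&-5&30\\-5&15&30\\30&30&180\end{bmatrix},$$

and by invariance under $1\leftrightarrow2$. All three slices are positive semidefinite, with $E[1]=588$ and $E[\alpha_1\alpha_2]=-3$. By (6), the relaxation cannot certify $-1-k\alpha_1\alpha_2<0$ for any $k\ge196$, although every coefficient is negative.

## 5 Conclusion

On the class (3), the structural relaxation of fixed order $d$ has worst-case radius $\Theta(r^{-1/(4d)})$ in verification and $\Theta(r^{-1/(4d+4)})$ in synthesis. The termwise test has the optimal radius one. No choice of linear structural matrix or mismatch polytope removes the gap, but nonnegative coefficient slacks do. The results assume constant matrices $N$ and $\mathcal N$, and the synthesis examples have $r+1$ states. The synthesis exponent at fixed state dimension remains open.
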